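\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}

\begin{document}
\begin{frontmatter}

\title{Sharp Purity, Eigenvalue and $H$-Matrix Criteria for the Classicality of Large Integer Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spin-$j$ state is classical if it is a mixture of spin coherent states, or equivalently a separable symmetric state of $2j$ qubits. Let $B=\binom{2j}{j}$. For all sufficiently large integers $j$, we prove that a state is classical if its purity is at most $(2j+1-2/(B^2+2))^{-1}$, if its least eigenvalue is at least $(2j+1+2/B)^{-1}$, or if its greatest eigenvalue is at most $(2j+1-2/B)^{-1}$. All three thresholds are optimal. For these spins, this gives the exact radius of the largest classical ball around the maximally mixed state, the exact amount of white noise that makes every state classical, and an $H$-matrix criterion with the best possible shift. For half-integer $j\to\infty$, the optimal thresholds have the same form with $B+O(1)$ in place of $B$. The proof uses compactness and does not say how large $j$ must be. We also give an explicit classical ball for every $j\geq1$, whose radius is optimal up to a factor $\sqrt\pi+o(1)$.
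\end{abstract}

\end{frontmatter}

\section{Introduction}

Classical spin states are the mixtures of spin coherent states \cite{GBB}. A spin-$j$ state is represented by a symmetric tensor of order $2j$ \cite{tensor}, and classicality asks for a special decomposition of this tensor. Xiong and Liu \cite{XL} proposed to certify classicality without finding a decomposition, by testing whether a matrix generated by the tensor is an $H$-matrix. This raises a basic question: how dominant must the identity component of a state be for classicality to be guaranteed?

For bipartite separability the answers are known. In total dimension $n$, Gurvits and Barnum \cite{GB} found the optimal purity threshold $1/(n-1)$, and the work of Vidal and Tarrach \cite{VT} gives the optimal least-eigenvalue threshold $1/(n+2)$.

For spins, Bohnet-Waldraff, Giraud and Braun \cite{BGB} asked for the radius $r_j$ of the largest Hilbert--Schmidt ball of classical states around the maximally mixed state. They proved a lower bound of order $j^{-3/4}4^{-j}$. Serrano-Ens\'astiga, Denis and Martin \cite{SDM} enlarged that ball and found a linear condition on the spectrum. For $j=1$ all spectra that force classicality are known \cite{CJMP,SM}, and conditions on the extreme eigenvalues for $j=1,\frac32$ appear in \cite{AMRS}. Louvet, Serrano-Ens\'astiga, Bastin and Martin \cite{LSBM} found the noise level at which all pure states acquire positive partial transposes (PPT). They showed that this level does not suffice for classicality when $2j=5,7,9$, and found no counterexample for even $2j$. We know of no earlier exact classicality threshold of these kinds for $j\geq2$.

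Put $B=\Gamma(2j+1)/\Gamma(j+1)^2$, and consider the conditions
\begin{gather}
\Tr\rho^2\leq\frac1{2j+1-2/(B^2+2)},\label{c1}\\
\lambda_{\min}(\rho)\geq\frac1{2j+1+2/B},\qquad
\lambda_{\max}(\rho)\leq\frac1{2j+1-2/B}.\label{c2}
\end{gather}
In this paper we prove that, for all sufficiently large integers $j$, each of the three conditions implies classicality and none can be weakened. For half-integer $j$ the optimal conditions are the same up to a bounded change in the exponentially large number $B$. In particular, $r_j\sim\sqrt{\pi/(2j)}\,4^{-j}$. For comparison, the linear condition of \cite{SDM} gives \eqref{c2} with $2/B$ replaced by $1/\binom{2j+1}{j}$, which is about four times smaller. The optimality of the bound on $\lambda_{\min}$ follows from \cite{LSBM}; the new point is that the bound suffices.

The proof determines the entanglement witnesses of largest norm. A witness is a nonnegative polynomial on the sphere, and its norm is governed by its top Fourier coefficients along great circles. We show that a nearly extremal polynomial concentrates near one great circle, with a Gaussian profile. A local estimate then makes this asymptotic statement exact.

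We use several classical ideas: the Bernstein--Szeg\H{o} weights \cite{Szego}, the Blaschke--Petkantschin formula as used for Radon transforms \cite{Drury}, truncation by outer functions as in Bourgain's work \cite{Bourgain}, and concentration-compactness \cite{Lions}. Yudin's inequality for Fourier coefficients on a convex curve \cite{Yudin} is a planar relative of our estimates.

Section 2 reduces the problem to witnesses and collects the analytic tools. Section 3 finds the extremal witnesses. Section 4 derives the classicality criteria, including their tensor and $H$-matrix forms.

\section{Preliminaries}

Throughout, $N=2j\geq2$, and asymptotic notation refers to $N\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The uniform probability measure on $S^2$ is $\sigma$, and $\av$ denotes the mean over an angle. We put
\[
d_k=4^{-k}\binom{2k}{k},\qquad \Lambda=\frac{(2N+1)4^N}{(N+1)^2}.
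\]
The sequence $d_k$ decreases, $d_N\leq(\pi N)^{-1/2}$, and $\Lambda\sim\pi B^2$.

\subsection{Preliminaries for spin states}

Matrices are written in the Dicke basis $|0\rangle,\dots,|N\rangle$, and rotations act through the spin-$j$ representation. For $x\in S^2$ with polar angles $(\vartheta,\varphi)$ and height $z=\cos\vartheta$, the coherent state is
\[
|x\rangle=\sum_{k=0}^N\binom Nk^{1/2}\cos^{N-k}\frac\vartheta2\,\sin^k\frac\vartheta2\,e^{ik\varphi}|k\rangle .
\]
The \emph{symbol} of a Hermitian matrix $W$ is $f_W(x)=(N+1)\langle x|W|x\rangle$. It determines $W$, and $\int f_W\,d\sigma=\Tr W$. We call $W$ a \emph{witness} if $f_W\geq0$ and $\Tr W=1$.

By the separation theorem, a state $\rho$ is classical if and only if $\Tr\rho W\geq0$ for every witness $W$. The witnesses form a compact set, over which we define
\[
K=\max\|W\|_F^2,\qquad L^+=\max\lambda_{\max}(W),\qquad L^-=\max\bigl(-\lambda_{\min}(W)\bigr).
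\]
Here $K,L^+\geq1$, and $L^->0$ because nonclassical states exist.

\begin{lemma}\label{dual}
Each of the conditions
\[
\Tr\rho^2\leq\frac1{N+1-\frac1K},\quad
\lambda_{\min}(\rho)\geq\frac1{N+1+\frac1{L^-}},\quad
\lambda_{\max}(\rho)\leq\frac1{N+1-\frac1{L^+}}
\]
implies that the state $\rho$ is classical. If $K,L^+>1$, all three thresholds are optimal.
\end{lemma}

\begin{proof}
For a witness $W$, the Cauchy--Schwarz inequality gives
\[
\Tr\rho W\geq\frac1{N+1}-\Bigl(\Tr\rho^2-\frac1{N+1}\Bigr)^{1/2}\Bigl(K-\frac1{N+1}\Bigr)^{1/2}.
\]
This is nonnegative under the first condition. Conversely, let $W$ attain $K$ and let $\sqrt K<k<K$. The state $(kI-W)/((N+1)k-1)$ has negative expectation on $W$, and its purity tends to the threshold as $k\to K$.

If $\rho\succeq\lambda I$, then $\Tr\rho W\geq\lambda-L^-(1-(N+1)\lambda)$. If $\rho\preceq\lambda I$, then $\Tr\rho W\geq\lambda-L^+((N+1)\lambda-1)$. These bounds vanish at the stated thresholds. They are attained by $\lambda I+(1-(N+1)\lambda)|\psi\rangle\langle\psi|$, where $\psi$ is the appropriate eigenvector of an extremal witness. This matrix is a state for $0\leq\lambda\leq1/N$, which proves optimality.
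\end{proof}

\subsection{Preliminaries for polynomials on the sphere}

Let $\mathcal P_N$ be the space of real polynomials of degree at most $N$ on $S^2$, and let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$. The addition theorem gives
\begin{equation}\label{kernel}
\|\Pi_\ell v\|_2^2\leq(2\ell+1)\|v\|_1^2,\qquad \|v\|_\infty\leq(N+1)^2\|v\|_1\qquad(v\in\mathcal P_N).
\end{equation}
The symbol map composed with its adjoint has integral kernel $(N+1)^2(\frac{1+x\cdot x'}2)^N$. By the Funk--Hecke formula, its eigenvalue in degree $\ell\leq N$ is $1/w_\ell$, where
\[
w_\ell=\frac{(N-\ell)!\,(N+\ell+1)!}{(N+1)!^2}=\Lambda d_N\binom{2N+1}{N-\ell}^{-1},
\]
and the other eigenvalues vanish. Thus $W\mapsto f_W$ is a bijection onto $\mathcal P_N$, and
\begin{equation}\label{norm}
\|W\|_F^2=\sum_{\ell=0}^Nw_\ell\|\Pi_\ell f_W\|_2^2 .
\end{equation}
We write $\widehat W$ for the matrix with symbol $\Pi_Nf_W$. The map $W\mapsto\widehat W$ is an orthogonal projection.

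For $n\in S^2$, let $x_n(\theta)$ parametrize the great circle $C_n\perp n$ by arc length. For a bounded real Borel function $v$, put
\[
g_v(n)=\bigl|\av v(x_n(\theta))e^{-iN\theta}\bigr|,\qquad G(v)=\|g_v\|_2 .
\]
The mean of $v(x)v(x')$ over pairs at angle $\theta$ is $\sum_\ell\|\Pi_\ell v\|_2^2P_\ell(\cos\theta)$. The Legendre polynomials satisfy $P_\ell(\cos\theta)=\sum_{k=0}^\ell d_kd_{\ell-k}e^{i(\ell-2k)\theta}$. Hence
\begin{equation}\label{L2}
G(v)^2=\sum_{k\geq0}d_kd_{N+k}\|\Pi_{N+2k}v\|_2^2\leq d_N\|v\|_2^2 .
\end{equation}
It follows from \eqref{kernel}--\eqref{L2} that
\begin{equation}\label{split}
\|\widehat W\|_F^2=\Lambda G(f_W)^2,\qquad \|W-\widehat W\|_F^2\leq\Lambda d_N\|f_W\|_1^2 .
\end{equation}
For the second estimate we used the telescoping sum
\[
\sum_{k=1}^N\frac{2N+1-2k}{\binom{2N+1}{k}}
=(2N+2)\sum_{k=1}^N\Bigl[\tbinom{2N+2}{k}^{-1}-\tbinom{2N+2}{k+1}^{-1}\Bigr]<1 .
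\]

The probability measure $d\kappa=|\sin(\theta-\theta')|\,d\theta\,d\theta'/8\pi$ has uniform marginals. The Blaschke--Petkantschin formula states that, for $h\geq0$,
\begin{equation}\label{BP}
\iint h\,d\sigma\,d\sigma=\iint h\bigl(x_n(\theta),x_n(\theta')\bigr)\,d\kappa\,d\sigma(n).
\end{equation}
Indeed, both measures on pairs are rotation invariant, and they give the angle between the two points the same distribution.

We also need the following weighted form of Fej\'er's inequality.

\begin{lemma}\label{fejer}
Let $f\geq0$ and $\tau>0$ be trigonometric polynomials with $\deg f\leq N$ and $\deg\tau<N$. Then
\[
\av(f/\tau)\geq2\,|\av fe^{-iN\theta}|\,\exp(-\av\log\tau).
\]
\end{lemma}

\begin{proof}
Put $\zeta=e^{i\theta}$. By the Fej\'er--Riesz theorem, $f=|q|^2$ and $\tau=|p|^2$, where $q=\sum_{k=0}^Nq_k\zeta^k$, $\deg p<N$, $p(0)>0$, and $p$ has no zeros in the closed disc. Then $p(0)^2=\exp\av\log\tau$. For the weight $1/\tau$, the functions $p$ and $\zeta^N\bar p$ are orthonormal, and the coefficients of $q$ along them are $q_0/p(0)$ and $q_N/p(0)$. Bessel's inequality gives $\av(f/\tau)\geq2|q_N\bar q_0|/p(0)^2$, as required.
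\end{proof}

\section{The matrix-generated polynomials and extremal witnesses}

In this section we determine $K$ and $L^\pm$ for large even $N$, and up to an exponentially small relative error for odd $N$.

\subsection{The matrix-generated polynomials and great circles}

\begin{definition}
For $0\leq s\leq2N$, let
\[
E_s=\binom{2N}{s}^{-1/2}\sum_{k+l=s}(-1)^l\binom Nk^{1/2}\binom Nl^{1/2}|k\rangle\langle N-l| .
\]
The polynomial generated by a Hermitian matrix $W$ is
\[
\Phi(w)=\sum_{s=0}^{2N}c_s\sqrt{(2N+1)\tbinom{2N}{s}}\;w^s,\qquad c_s=c_s(W)=\Lambda^{-1/2}\Tr E_s^\dagger W .
\]
\end{definition}

The $E_s$ have disjoint supports and unit Frobenius norm. Since $E_s^\dagger=\pm E_{2N-s}$, we have $|c_s|=|c_{2N-s}|$.

\begin{lemma}\label{coef}
Let $f=f_W$.

{\rm(1)} If $n$ has polar angles $(\vartheta,\varphi)$ and $w=e^{-i\varphi}\tan\frac\vartheta2$, then $g_f(n)=|\Phi(w)|(1+|w|^2)^{-N}$. For $0\leq u\leq1$,
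\begin{equation}\label{cap}
\int_{\sin^2(\vartheta/2)\leq u}g_f^2\,d\sigma=\sum_s|c_s|^2(2N+1)\binom{2N}s\int_0^ut^s(1-t)^{2N-s}dt .
\end{equation}

{\rm(2)} $G(f)^2=\sum_s|c_s|^2$ and $\widehat W=\sqrt\Lambda\sum_sc_sE_s$.

{\rm(3)} For $0\leq s\leq N$, the coefficient of $e^{i(N-s)\varphi}$ in $f$ is $p_s(z)\sin^{N-s}\vartheta$. Here $\deg p_s\leq s$, and the coefficient of $z^s$ in $p_s$ is $\pm c_s\sqrt{(2N+1)\binom{2N}s}$.
\end{lemma}

\begin{proof}
Let $e,e'\in\mathbb C^2$ be the unit vectors along $(1,\bar w)$ and $(-w,1)$. The coherent states on $C_n$ are $2^{-N/2}(e+e^{i\theta}e')^{\otimes N}$. Thus
\[
g_f(n)=(N+1)2^{-N}\bigl|\langle e^{\otimes N}|W|e'^{\otimes N}\rangle\bigr|,
\]
and expanding gives the first formula. Since $\sin^2(\vartheta/2)$ is uniform on $[0,1]$ under $\sigma$, integration in $\varphi$ gives \eqref{cap}.

Taking $u=1$ gives the formula for $G$. By \eqref{split}, the orthogonal projections $W\mapsto\widehat W$ and $W\mapsto\sqrt\Lambda\sum c_sE_s$ then have the same kernel, so they coincide. Finally, expanding the symbol gives
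\[
p_s(z)=(N+1)2^{-N}\sum_{k+l=s}\tbinom Nk^{1/2}\tbinom Nl^{1/2}W_{k,N-l}(1-z)^k(1+z)^l,
\]
which proves (3).
\end{proof}

For $R>0$, define an equatorial strip and a pair of polar caps by
\[
T_R=\{|z|\leq R/\sqrt N\},\qquad U_R=\{\sin\vartheta\leq R/\sqrt N\}.
\]

\begin{lemma}\label{basic}
Let $v\in\mathcal P_N$. Then
\begin{gather}
G(v)^2\leq\int g_v(n)\,\av_{C_n}|v|\,d\sigma(n)\leq\frac4\pi\|v\|_1^2,\label{b1}\\
\int_{S^2\setminus U_{2R}}g_v^2\,d\sigma\leq2\|v\|_1^{3/2}\|v\|_{L^1(S^2\setminus T_R)}^{1/2}.\label{b2}
\end{gather}
If $v\geq0$, then $G(v)^2\leq\frac12\|v\|_1^2$.
\end{lemma}

\begin{proof}
Write $v(\theta)=v(x_n(\theta))$. The Fourier coefficient of $v(\theta)\sin(\theta-\theta')$ at frequency $N+1$ has modulus $g_v(n)/2$. So $\av_\theta|v(\theta)\sin(\theta-\theta')|\geq g_v(n)/2$ for every $\theta'$, and \eqref{BP} gives \eqref{b1}.

Let $t\geq1$, and let $\omega$ equal $1/t$ on $T_R$ and $t$ elsewhere. If $n\notin U_{2R}$, at most a third of $C_n$ lies in $T_R$, so $\av_{C_n}\log\omega\geq0$. Jensen's formula gives $g_v(n)\leq\exp\av_{C_n}\log|v|$. By the arithmetic-geometric mean inequality,
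\[
g_v(n)^2\leq\int\omega(\theta)|v(\theta)v(\theta')|\,d\kappa .
\]
Thus \eqref{BP} bounds the left side of \eqref{b2} by $\|v\|_1\bigl(t^{-1}\|v\|_1+t\|v\|_{L^1(S^2\setminus T_R)}\bigr)$. Optimizing in $t$ proves \eqref{b2}.

If $v\geq0$, apply Lemma \ref{fejer} in degree $2N$, with $\tau=1$, to $v(\theta)v(\theta+\gamma)$. Its mean is at least $2g_v(n)^2$ for every $\gamma$, and \eqref{BP} gives the last claim.
\end{proof}

The next lemma shows that circles with $g_f\ll\sqrt N$ contribute little to $G(f)$.

\begin{lemma}\label{vanish}
Let $f$ be the symbol of a witness. For every integer $k\geq1$,
\[
\int_{g_f\leq2^{-k}\sqrt N}g_f^2\,d\sigma\leq\frac{25}k .
\]
\end{lemma}

\begin{proof}
Let $M$ range over $\{2^i:i\in\mathbb Z\}$. Write $g=g_f$, and let $g_M$ be the corresponding function for $f1_{f\leq M}$. Fix $n$ with $g(n)>0$ and work on $C_n$. The function $F=\zeta^Nf$ is a polynomial in $\zeta=e^{i\theta}$, and $|F(0)|=g$.

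For $M\geq g$, put $\delta=\av\log^+(f/M)$. Let $h$ be the outer function with $|h|=\min(1,M/f)$ and $h(0)=e^{-\delta}$. Then $\av|1-h|^2\leq2-2h(0)\leq2\delta$. Since $F(0)h(0)=\av Fh$,
\[
F(0)-\av F1_{f\leq M}=F(0)(1-h(0))+\av Fh1_{f>M}+\av F(h-1)1_{f\leq M}.
\]
The first term has modulus at most $M\delta$. The last has modulus at most $(2M)^{-1}\av f^21_{f\leq M}+M\delta$. Therefore
\[
|g-g_M|\leq\av\Bigl[M\Bigl(1+2\log\frac fM\Bigr)1_{f>M}+\frac{f^2}{2M}1_{f\leq M}\Bigr].
\]
The sum of the bracket over all $M$ is at most $(3+8\log2)f$. Hence $\sum_{M\geq g}|g-g_M|\leq9\av_{C_n}f$.

If $g\leq2^{-k}\sqrt N$, at least $k$ values of $M$ lie in $[g,\sqrt N]$. Summing $g^2\leq2g|g-g_M|+g_M^2$ over them gives
\[
kg^2\leq18\,g\av_{C_n}f+\sum_{M\leq\sqrt N}g_M^2 .
\]
By \eqref{L2}, $\int g_M^2\,d\sigma\leq d_NM$. With \eqref{b1}, the integral of the right side is at most $72/\pi+2d_N\sqrt N<25$.
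\end{proof}

\subsection{The matrix-generated polynomials and nearly extremal witnesses}

Consider a sequence of witnesses with $N\to\infty$ and symbols $f$. Let $\mu_N$ be the image of $f\,d\sigma$ in the coordinates $(\varphi,y)\in\mathbb T\times\mathbb R$, where $y=\sqrt Nz$. Its density with respect to $d\varphi\,dy/2\pi$ is $f/(2\sqrt N)$.

By Lemmas \ref{coef} and \ref{basic}, $|c_s|\leq1$. Pass to a subsequence along which each $c_s$ has a limit $c_s^\infty$ and $\mu_N$ has a vague limit $\mu$. Let $a(\varphi,y)$ be the density of the absolutely continuous part of $\mu$, and let $A\leq1$ be the mass of that part.

For $\xi\in\mathbb R^2$, let $n(\xi)$ be the unit vector along $(-\xi,\sqrt N)$. By Lemma \ref{coef}(1), $N^{-1/2}g_f(n(\xi))$ converges locally uniformly to
\[
\Psi(\xi)=|F(\xi_1-i\xi_2)|\,e^{-|\xi|^2/4},\qquad F(\zeta)=\sqrt2\sum_{s\geq0}c_s^\infty\frac{(-\zeta)^s}{\sqrt{2^ss!}} .
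\]
The function $F$ is entire. We call $(\Psi,\mu,A)$ a \emph{profile} at the north pole. Profiles along any other sequence of poles are defined by rotation. Since $g_f(-n)=g_f(n)$ and $d\sigma(n(\xi))\sim d\xi/(4\pi N)$,
\begin{equation}\label{mass}
\lim_{R\to\infty}\lim_{N\to\infty}\int_{U_R}g_f^2\,d\sigma=\frac{\|\Psi\|_2^2}{2\pi},
\end{equation}
where the norm is that of $L^2(\mathbb R^2)$.

The proof below contains a planar case of the Brascamp--Lieb inequality \cite{BL} and a case of Kac's characterization of Gaussians \cite{Kac}.

\begin{lemma}\label{profile}
Every profile satisfies $\|\Psi\|_2\leq A$. If $\|\Psi\|_2=A>0$, then $F(\zeta)=ce^{c'\zeta}$ for some constants $c,c'$.
\end{lemma}

\begin{proof}
Put $e_\varphi=(\cos\varphi,\sin\varphi)$ and $\tilde a(\varphi,\xi)=a(\varphi,\xi\cdot e_\varphi)$. We first show that
\begin{equation}\label{geo}
\Psi(\xi)\leq\exp\av\log\tilde a(\cdot,\xi)\quad\text{for almost every }\xi .
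\end{equation}

Parametrize $C_{n(\xi)}$ by applying to the equator the smallest rotation that takes the north pole to $n(\xi)$. The $(\varphi,y)$ coordinates of the point with parameter $\theta$ tend to $(\theta,\xi\cdot e_\theta)$, in $C^1$ on compact sets. Adding the coordinate $y'=\xi\cdot e_{\theta+\pi/2}$, we obtain a change of variables $(\theta,\xi)\mapsto(\varphi,y,y')$ that tends to a volume-preserving diffeomorphism. Let $\tilde\mu$ be the image of $\mu\otimes dy'$ under the inverse of this diffeomorphism. Its absolutely continuous part has density $\tilde a$.

Let $0\leq\chi\in C_c(\mathbb R^2)$, and let $h(\theta,\xi)$ be real and continuous. The Fej\'er means of $e^{-h}$ in $\theta$ converge uniformly on $\mathbb T\times\operatorname{supp}\chi$. So Lemma \ref{fejer} gives, uniformly for $\xi\in\operatorname{supp}\chi$,
\[
2g_f(n(\xi))\,e^{\av h(\cdot,\xi)}\leq(1+o(1))\av_{C_{n(\xi)}}(fe^h).
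\]
Multiply by $\chi/(2\sqrt N)$, integrate in $\xi$, change variables and pass to the limit. We obtain
\begin{equation}\label{test}
\int\chi\,\Psi\,e^{\av h(\cdot,\xi)}d\xi\leq\int\chi\,e^h\,d\tilde\mu .
\end{equation}

This extends to bounded Borel $h$, by bounded approximation almost everywhere for the sum of $\tilde\mu$ and Lebesgue measure. Letting $h\to-\infty$ on a Lebesgue-null set that carries the singular part of $\tilde\mu$, we may replace $\tilde\mu$ in \eqref{test} by its absolutely continuous part. Now take $h=-\log\min(\tilde a+\eta,M)$ with $\eta,M>0$. As $\chi$ is arbitrary,
\[
\Psi\leq\bigl(1+M^{-1}\av\tilde a\bigr)\exp\av\log(\tilde a+\eta)
\]
almost everywhere. The function $\av\tilde a$ is locally integrable. Letting $M\to\infty$ and $\eta\to0$ along sequences proves \eqref{geo}.

We may assume $F\not\equiv0$. Let $m(\varphi)=\int a(\varphi,y)\,dy$, so that $\av m=A$. For $\eta>0$, put
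\[
\nu^\eta_\varphi(\xi)=\frac{\tilde a(\varphi,\xi)\,\tilde a(\varphi+\pi/2,\xi)}{(m(\varphi)+\eta)(m(\varphi+\pi/2)+\eta)} .
\]
The two factors in the numerator depend on orthogonal coordinates, so $\int\nu^\eta_\varphi\,d\xi\leq1$. By \eqref{geo} and Jensen's inequality,
\[
\Psi^2\leq e^{2\av\log(m+\eta)}\av_\varphi\nu^\eta_\varphi .
\]
Thus $0<\|\Psi\|_2\leq\exp\av\log(m+\eta)$ for all $\eta>0$. In particular $\log m$ is integrable, and we may take $\eta=0$:
\[
\Psi^2\leq A^2\exp\av_\varphi\log\nu^0_\varphi\leq A^2\av_\varphi\nu^0_\varphi .
\]
Integration gives $\|\Psi\|_2\leq A$.

If equality holds, then $A^2\nu^0_\varphi(\xi)=\Psi(\xi)^2$ for almost every $(\varphi,\xi)$. So, in almost every orthonormal frame, the continuous function $\Psi$ is a product of functions of the two coordinates. On a disc where $F\neq0$, the mixed second derivative of $\log\Psi$ therefore vanishes in every frame. The Hessian of $\log|F|$ is then a multiple of the identity, and it is zero because $\log|F|$ is harmonic. Hence $F(\zeta)=ce^{c'\zeta}$.
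\end{proof}

\begin{theorem}\label{rigid}
For every sequence of witnesses with $N\to\infty$,
\[
\limsup G(f_W)^2\leq\frac1{2\pi}.
\]
If $G(f_W)^2\to1/(2\pi)$, then the witnesses can be rotated so that $c_1(W)=0$ and $W_{0N}=tB/2$, where $t\geq0$ and $t\to1$.
\end{theorem}

\begin{proof}
Rotate each witness so that $g=g_{f_W}$ is largest at the north pole $n_1$, and then rotate about this pole so that $W_{0N}\geq0$. By Lemma \ref{coef}(1), maximality gives $c_1=0$. It suffices to argue along a subsequence on which $G=G(f_W)$ converges and a profile $(\Psi_1,\mu_1,A_1)$ at $n_1$ exists.

Fix $k$. Keeping the term $s=0$ in \eqref{cap}, after a rotation, we see that the cap of radius $1/(2\sqrt N)$ about any point $n$ contributes at least $c\,g(n)^2/N$ to $G^2$. Here $c>0$ is absolute. Since $G^2\leq\frac12$, a maximal $N^{-1/2}$-separated subset of $\{g>2^{-k}\sqrt N\}$ has bounded size.

Add $n_1$ to this subset and pass to a further subsequence. Keep one point from each group of points whose great circles make angles $O(N^{-1/2})$ with one another, retaining $n_1$. We obtain poles $n_1,\dots,n_r$ with profiles $(\Psi_i,\mu_i,A_i)$ such that $\sqrt N$ times the angle between any two of their great circles tends to infinity. For some fixed $R$, the sets $U_R$ about these poles cover $\{g>2^{-k}\sqrt N\}$. Put $\alpha_i=\|\Psi_i\|_2$. Lemma \ref{vanish} and \eqref{mass} give
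\[
2\pi\lim G^2\leq\frac{50\pi}k+\sum_i\alpha_i^2 .
\]

We claim that $\sum_iA_i\leq1$. For fixed $R$, the strips $T_R$ about two of the circles meet only within distance $o(1)$ of the two crossing points. We may assume that the longitudes of all crossing points on each circle converge. Remove small closed neighbourhoods of these finitely many longitudes from $\mathbb T\times(-R,R)$. The remaining open sets $O_i$ correspond to disjoint subsets of $S^2$ for large $N$, so $\sum_i\mu_i(O_i)\leq1$. The absolutely continuous parts give no mass to single longitudes. Shrinking the neighbourhoods and letting $R\to\infty$ proves the claim.

Lemma \ref{profile} now gives $\sum_i\alpha_i\leq1$. Since $\alpha_1$ does not depend on $k$, we conclude that
\[
2\pi\lim G^2\leq\alpha_1^2+(1-\alpha_1)^2\leq1 .
\]

Suppose that $2\pi\lim G^2=1$. By Lemma \ref{vanish}, $N^{-1/2}\max g$ stays away from zero, so $\alpha_1>0$. Thus $\alpha_1=A_1=1$, and Lemma \ref{profile} gives $F(\zeta)=ce^{c'\zeta}$ for the profile at $n_1$. Since $\Psi_1$ is largest at the origin, $c'=0$. Then $1=\alpha_1^2=4\pi|c_0^\infty|^2$, and $W_{0N}=\sqrt\Lambda\,c_0\sim B/2$.
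\end{proof}

\subsection{The matrix-generated polynomials and exact extremality}

Put
\[
b(z)=(N+1)B\,2^{-N}\sin^N\vartheta .
\]
The beta integral gives $\int b\,d\sigma=1$. For even $N$, $b$ is the symbol of the projector $|j\rangle\langle j|$ onto the middle Dicke vector. For odd $N$ it must be approximated.

\begin{lemma}\label{model}
There is a real diagonal matrix $Z$, with symbol even in $z$, such that $\|Z\|_F=O(N)$ and $b\leq f_Z\leq b+\varepsilon$. For even $N$, $Z=|j\rangle\langle j|$ and $\varepsilon=0$. For odd $N$, $\varepsilon=O(1/B)$.
\end{lemma}

\begin{proof}
Let $N$ be odd. We have the Fourier series
\[
|2\sin\vartheta|^N=\sum_{k\in\mathbb Z}(-1)^k\gamma_k\cos2k\vartheta,\qquad \gamma_k=\frac{N!}{\Gamma(j+k+1)\Gamma(j-k+1)} .
\]
For $k>j$, the reflection formula gives $|\gamma_k|=\pi^{-1}\int_0^1t^{k-j-1}(1-t)^Ndt$. Summing, we get $\sum_{|k|>j}|\gamma_k|\leq4/\pi<2$. So we may take $\varepsilon=4(N+1)B4^{-N}$ and
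\[
f_Z=\frac\varepsilon4\Bigl(2+\sum_{|k|<j}(-1)^k\gamma_k\cos2k\vartheta\Bigr).
\]
The $w_\ell$ increase with $\ell$, so by \eqref{norm} the matrix with symbol $\cos2k\vartheta$ has squared norm at most $w_{2|k|}$. The bound $l!/\Gamma(l/2+1)^2\leq2^l$, used for $l=N\pm2k$, gives $\gamma_k^2w_{2|k|}\leq\Lambda$. Hence $\|Z\|_F\leq\varepsilon(2+N\sqrt\Lambda)/4=O(N)$.
\end{proof}

Define
\[
W_*=Z+\frac B2\bigl(|0\rangle\langle N|+|N\rangle\langle0|\bigr).
\]
Witnesses of this shape were used for $N=5,7,9$ in \cite{LSBM}. The symbol $f_Z+b\cos N\varphi$ of $W_*$ is nonnegative, and $1\leq\Tr W_*\leq1+\varepsilon$. Moreover, $Z_{00}=Z_{NN}\in[0,\varepsilon]$, and $Z_{00}\pm B/2$ are eigenvalues of $W_*$.

\begin{lemma}\label{local}
Consider a sequence of witnesses with $N\to\infty$, $c_1(W)=0$ and $W_{0N}=tB/2$, where $t>0$ and $t\to1$. Put
\[
D=1-t,\qquad\Delta=D+\varepsilon,\qquad V=W-tW_* .
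\]
Then $D\geq0$, and
\begin{equation}\label{l1}
\|V\|_F^2\leq\bigl(\tfrac12+o(1)\bigr)\Delta B^2,\qquad\|V-\widehat V\|_F^2=o(1)\Delta B^2 .
\end{equation}
The diagonal part $V_{\rm d}$ of $V$ satisfies
\begin{equation}\label{l2}
\|V_{\rm d}\|_F=O(\Delta B),\qquad |V_{00}|,|V_{NN}|\leq(N+1)\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $f=f_W$, $v=f_V$ and $v^\circ=f-tb(1+\cos N\varphi)$. On the circle of latitude at height $z\in(-1,1)$, the coefficient of $e^{iN\varphi}$ in $f$ is $\beta=tb/2$. On this circle write $f=|q(\zeta)|^2$, with $\zeta=e^{i\varphi}$, $q=\sum_{k=0}^Nq_k\zeta^k$, $q_0,q_N>0$ and $q_0q_N=\beta$. Then
\[
\delta(z):=\av_\varphi v^\circ=(q_0-q_N)^2+\sum_{0<k<N}|q_k|^2\geq0,\qquad\int\delta\,d\sigma=D .
\]
So $D\geq0$. Also, $v-v^\circ$ depends only on $z$ and has modulus at most $\varepsilon$. The symbol $\av_\varphi v$ of $V_{\rm d}$ therefore has $L^1$ norm at most $\Delta$. Now \eqref{split}, \eqref{b1} and \eqref{kernel} give \eqref{l2}.

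Put $r=q-\sqrt\beta(1+\zeta^N)=\sum_kr_k\zeta^k$. Since
\[
r_0^2+r_N^2=(q_0+q_N)(\sqrt{q_0}-\sqrt{q_N})^2\leq(q_0-q_N)^2,
\]
we have
\begin{equation}\label{fr}
v^\circ=2\sqrt\beta\,\operatorname{Re}\bigl((1+\zeta^{-N})r\bigr)+|r|^2,\qquad\av|r|^2\leq\delta .
\end{equation}
Thus $\av|v^\circ|\leq2\sqrt{b\delta}+\delta$. For every Borel union $\Omega$ of circles of latitude, it follows that
\begin{equation}\label{vL1}
\|v\|_{L^1(\Omega)}\leq2\Bigl(\Delta\int_\Omega b\,d\sigma\Bigr)^{1/2}+\Delta .
\end{equation}
If $\Delta=0$ then $V=0$, so we assume $\Delta>0$. For large $N$ we have $\|v\|_1\leq3\sqrt\Delta$, and $G(v)^2\leq12\Delta$ by \eqref{b1}. In view of \eqref{split} and $\Lambda\sim\pi B^2$, it remains to prove
\begin{equation}\label{goal}
\limsup\frac{G(v)^2}\Delta\leq\frac1{2\pi}.
\end{equation}

Write $c_s=c_s(V)$, so that $c_0=c_1=0$. Fix $s_0$ and let $N>2s_0$. For $2\leq s\leq s_0$, let $v_s(z)$ be the coefficient of $e^{i(N-s)\varphi}$ in $v$. By \eqref{fr}, it differs from $\sqrt\beta(r_{N-s}+\bar r_s)$ by at most $\delta$. Hence
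\[
\sum_{s=2}^{s_0}(|v_s|-\delta)_+^2\leq2\beta\delta\leq b\delta .
\]
By Lemma \ref{coef}(3), there are polynomials $Q_s$ of degree at most $s$ with
\[
v_s(z)=\tfrac12\sqrt\Delta\;b(z)\sin^{-s}\vartheta\;Q_s(y),\qquad y=\sqrt Nz .
\]
Setting $\eta=2\delta/(b\sqrt\Delta)$, we obtain
\[
\sum_{s=2}^{s_0}\int(|Q_s|-\eta)_+^2\,b\,d\sigma\leq4,\qquad\int\eta\,b\,d\sigma\leq2\sqrt\Delta\to0 .
\]

Under $b\,d\sigma$, the density of $y$ converges locally uniformly to that of a standard Gaussian variable $Y$. So the $Q_s$ are bounded in $L^1(-1,1)$. Every subsequence has a further subsequence on which they converge coefficientwise to polynomials $Q_s^\infty$, and on which $\eta\to0$ for almost every $y$. By Fatou's lemma, $\sum_s\mathbb E|Q_s^\infty(Y)|^2\leq4$.

Let $\ell_s$ be the coefficient of $y^s$ in $Q_s^\infty$. Orthogonality of the Hermite polynomials gives $s!\,|\ell_s|^2\leq\mathbb E|Q_s^\infty(Y)|^2$. By Lemma \ref{coef}(3),
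\[
\frac{|c_s|^2}\Delta=\frac{B^2}{4\Lambda}\,\frac{N^s}{\binom{2N}s}\bigl(|\ell_s|^2+o(1)\bigr)\longrightarrow\frac{s!\,|\ell_s|^2}{4\pi\,2^s}.
\]
Since $2^s\geq4$ in our range, this proves
\begin{equation}\label{low}
\limsup\frac1\Delta\sum_{s\leq s_0}|c_s|^2\leq\frac1{4\pi}.
\end{equation}

On the northern half of $U_{2R}$ we have $(2N+1)\sin^2(\vartheta/2)\leq6R^2$. For this cap, the factor multiplying $|c_s|^2$ in \eqref{cap} is at most $\min\{1,(6R^2)^{s+1}/(s+1)!\}$. The southern half contributes the same amount. Combining this with \eqref{low}, \eqref{b2} and \eqref{vL1}, we get
\[
\limsup\frac{G(v)^2}\Delta\leq\frac1{2\pi}+24\sup_{s>s_0}\frac{(6R^2)^{s+1}}{(s+1)!}+15\,\mathbb P(|Y|>R)^{1/4}.
\]
Letting $s_0\to\infty$ and then $R\to\infty$ proves \eqref{goal}.
\end{proof}

To treat the operator norm we need one more fact.

\begin{lemma}\label{pair}
If $X=\widehat X$ is Hermitian, then $\|X\|\leq\bigl(2^{-1/2}+2(N+2)^{-1/2}\bigr)\|X\|_F$.
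\end{lemma}

\begin{proof}
Let $\|X\|_F=1$, and let $J_1,J_2,J_3$ be the spin matrices, so that $\sum_aJ_a^2=\frac14N(N+2)I$. The symbol of $X$ is a harmonic of degree $N$, so the Casimir identity gives $\sum_a\|J_aX-XJ_a\|_F^2=N(N+1)$. By the parallelogram law,
\[
\sum_a\|J_aX+XJ_a\|_F^2=N(N+2)-N(N+1)=N .
\]
If $X\psi=\lambda\psi$ with $\|\psi\|=1$, then $\sum_a\|(X+\lambda)J_a\psi\|^2\leq N$, whereas $\sum_a\|J_a\psi\|^2=N(N+2)/4$. So $X$ has an eigenvalue within $\eta=2(N+2)^{-1/2}$ of $-\lambda$. If $|\lambda|>\eta$, that eigenvalue differs from $\lambda$, and $\lambda^2+(|\lambda|-\eta)^2\leq1$. The bound follows.
\end{proof}

\begin{theorem}\label{wit}
For all sufficiently large even $N$,
\[
K=1+\frac{B^2}2,\qquad L^+=L^-=\frac B2,
\]
and each maximum is attained only at the rotations of $W_*$. For odd $N$, $K=B^2/2+O(B)$ and $L^\pm=B/2+O(1)$.
\end{theorem}

\begin{proof}
The witness $W_*/\Tr W_*$ gives all the lower bounds.

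For each $N$, let $W$ be a witness maximizing the Frobenius norm. By \eqref{split} and the lower bound, $\liminf G(f_W)^2\geq1/(2\pi)$. Theorem \ref{rigid} shows that Lemma \ref{local} applies after a rotation. Since $V_{0N}=0$, we have $\Tr W_*V=\Tr ZV_{\rm d}=O(N\Delta B)$. Also $\|W_*\|_F^2=B^2/2+O(N^2)$. Therefore
\begin{equation}\label{f1}
\|W\|_F^2=\|tW_*+V\|_F^2\leq\|W_*\|_F^2\bigl(1-2D+(1+o(1))\Delta\bigr).
\end{equation}

Next let $W$ maximize the operator norm. By \eqref{split} and Lemma \ref{pair},
\[
(1-o(1))\frac B2\leq\|W\|\leq\sqrt{\Lambda/2}\;G(f_W)+o(B).
\]
So Theorem \ref{rigid} and Lemma \ref{local} apply again. Let $P$ project onto the span of $|0\rangle$ and $|N\rangle$, and put $P'=I-P$. By \eqref{l1} and \eqref{l2},
\[
\|PWP\|\leq\frac{tB}2+(N+2)\Delta,\qquad\|P'WP'\|=o(B),\qquad P'WP=P'VP .
\]
For $s<N$ we have
\[
\|E_sP\|_F^2=\|E_{2N-s}P\|_F^2=\binom Ns\Big/\binom{2N}s\leq2^{-s},
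\]
and $\|E_NP\|_F^2\leq2^{1-N}$. The coefficients $c_s(V)$ vanish for $s=0,1,2N-1,2N$, and the $E_s$ have disjoint supports. Thus $\|\widehat VP\|_F^2\leq\frac14\|\widehat V\|_F^2$, and \eqref{l1} gives
\[
\|P'WP\|^2\leq\bigl(\tfrac18+o(1)\bigr)\Delta B^2 .
\]
Suppose the diagonal blocks of a Hermitian matrix have norms at most $\alpha$ and $\alpha'<\alpha$, and its off-diagonal block has norm at most $\gamma$. Then its norm is at most $\alpha+\gamma^2/(\alpha-\alpha')$. Hence
\begin{equation}\label{f2}
\|W\|\leq\frac B2\Bigl(1-D+\bigl(\tfrac12+o(1)\bigr)\Delta\Bigr).
\end{equation}

For even $N$ we have $\Delta=D$. When $N$ is large, \eqref{f1} and \eqref{f2} contradict maximality unless $D=0$, and then $W=W_*$. Since the sequences of maximizers were arbitrary, this proves the first assertion. For large odd $N$, the factors in parentheses in \eqref{f1} and \eqref{f2} are at most $1+2\varepsilon=1+O(1/B)$. This proves the second.
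\end{proof}

\section{Application in classicality thresholds for spin states}

\subsection{Classicality from the purity and the extreme eigenvalues}

\begin{theorem}\label{main}
There is a $j_0$ with the following property. For every integer $j\geq j_0$, each of the three conditions in \eqref{c1} and \eqref{c2} implies that the spin-$j$ state $\rho$ is classical, and each threshold is optimal. In particular,
\[
r_j=\Bigl[(2j+1)\Bigl(2j+\frac{2j+1}2\binom{2j}j^2\Bigr)\Bigr]^{-1/2}.
\]
For half-integer $j\to\infty$, each optimal threshold is given by the corresponding formula in \eqref{c1} or \eqref{c2}, with $B$ replaced by $B+O(1)$. Along all spins, $r_j\sim\sqrt{\pi/(2j)}\,4^{-j}$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{dual} with Theorem \ref{wit}. The squared distance from $\rho$ to $I/(N+1)$ is $\Tr\rho^2-1/(N+1)$, so $r_j^{-2}=(N+1)((N+1)K-1)$. Finally, $B\sim4^j/\sqrt{\pi j}$.
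\end{proof}

\begin{corollary}
Let $j\geq j_0$ be an integer, and let $0\leq p\leq1$. The state $pI/(2j+1)+(1-p)\rho$ is classical for every state $\rho$ if and only if
\[
p\geq\Bigl(1+\frac2{(2j+1)B}\Bigr)^{-1}.
\]
\end{corollary}

\begin{proof}
The states of this form are exactly those with $\lambda_{\min}\geq p/(2j+1)$.
\end{proof}

This is the PPT threshold of \cite[Theorem 1]{LSBM}. For large integer spins, absolute classicality and the absolute PPT property therefore agree on the family of spectra studied there.

\subsection{Classicality from the coefficient tensor and an $H$-matrix}

Regard $\rho$ as a symmetric state of $N$ qubits. Its coefficient tensor $\mathcal A$ has entries $a_{\mu_1\cdots\mu_N}=\Tr\rho S_{\mu_1\cdots\mu_N}$, $0\leq\mu_i\leq3$. Here $S_{\mu_1\cdots\mu_N}$ is the compression of the corresponding product of Pauli matrices to the symmetric subspace \cite{tensor}. The Pauli expansion gives
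\[
\rho=2^{-N}\sum_\mu a_\mu S_\mu,\qquad\Tr\rho^2=2^{-N}\|\mathcal A\|_F^2 .
\]
So \eqref{c1} is a condition on the Frobenius norm of $\mathcal A$. The following weaker condition has no largeness assumption.

\begin{theorem}
For every $N=2j\geq2$, a state is classical if its coefficient tensor satisfies
\[
\|\mathcal A\|_F^2\leq\frac{2^N}{N+1-1/K'},\qquad K'=\Lambda\Bigl(\frac12+d_N\Bigr).
\]
This ball of states has radius $r_j/(\sqrt\pi+o(1))$.
\end{theorem}

\begin{proof}
By \eqref{split} and the last claim of Lemma \ref{basic}, $K\leq K'$. So Lemma \ref{dual} applies. By Theorem \ref{wit}, $K'/K\to\pi$.
\end{proof}

Recall that $M$ is an $H$-matrix if $MD$ is strictly diagonally dominant for some positive diagonal matrix $D$. For $\lambda\geq0$, the tensor $\mathcal A$ generates the matrix
\[
M_\lambda(\mathcal A)=2^{-N}\sum_\mu a_\mu S_\mu-\lambda I .
\]

\begin{corollary}
Let $j\geq j_0$ be an integer, and put $\lambda_*=(2j+1+2/B)^{-1}$. If $M_{\lambda_*}(\mathcal A)$ is an $H$-matrix with positive diagonal, then the state is classical. For every $0\leq\lambda<\lambda_*$, there is a nonclassical state for which $M_\lambda(\mathcal A)$ is strictly diagonally dominant with positive diagonal.
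\end{corollary}

\begin{proof}
Ger\v{s}gorin's theorem, applied to $D^{-1}M_{\lambda_*}D$, shows that the Hermitian matrix $M_{\lambda_*}$ is positive definite. Theorem \ref{main} then gives classicality.

Conversely, let $\lambda<\lambda'<\lambda_*$ and $\psi=(|0\rangle-|N\rangle)/\sqrt2$. Put
\[
\rho=\lambda'I+(1-(N+1)\lambda')|\psi\rangle\langle\psi| .
\]
Then $\rho-\lambda I$ is strictly diagonally dominant with positive diagonal, while $\Tr\rho W_*=\lambda'-\frac B2(1-(N+1)\lambda')<0$.
\end{proof}

\begin{remark}
The matrix $M_\lambda(\mathcal A)$ has order $2j+1$ and differs from the $4\times4$ matrix of \cite{XL}. Some change is necessary, because for $j\geq2$ the latter is never an $H$-matrix with positive diagonal. If it were, its comparison matrix, which is symmetric, would be positive definite. Summing the entries, we would find that the moduli of the diagonal entries of $\mathcal A$ have a larger sum than those of the off-diagonal entries. The first sum is at most $4$. The second is at least $\binom N2\geq6$, since $\sum_{\mu=1}^3a_{\mu\mu0\cdots0}=1$.
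\end{remark}

\subsection{An example of small spin}

\begin{example}
Let $j=1$, so that $B=2$. The thresholds in \eqref{c1} and \eqref{c2} become $3/8$, $1/4$ and $1/2$. The first two are the known optimal values \cite{BGB,AMRS}. The optimal value of the third is $4/9$ \cite{AMRS}. Thus a restriction on $j$ cannot be dropped from Theorem \ref{main} altogether.
\end{example}

\section*{Conclusions}

For all sufficiently large integer spins, one witness and its rotations determine the optimal purity threshold, both optimal eigenvalue thresholds, and the optimal shift in an $H$-matrix test for classicality. For half-integer spins, the threshold formulas hold up to a bounded change in $B$. Our argument gives no value of $j_0$. It remains open whether \eqref{c1} and the least-eigenvalue condition in \eqref{c2} suffice for every integer spin.

\end{document}
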